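# INTEGRATING LATIN HYPERCUBE DESIGNS AND SUB-GAUSSIAN CONTROL VARIATES AT A DIMENSION-FREE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that Latin hypercube sampling, conditioning, and sub-Gaussian control variates can be integrated even when they act in unrelated coordinate systems. The basic result concerns a sub-Gaussian family of controls of finite or infinite dimension. For each $\varepsilon\in(0,1]$ there is a sequence of identically distributed runs that inflates no response variance by more than the factor $1+\varepsilon$, and whose first $n$ runs average every normalized control with sub-Gaussian error of order $\varepsilon^{-1/4}n^{-3/4}$. Consequently, finitely many Latin hypercube designs with at least three runs each, under arbitrary sampling plans, can be merged with an arbitrary conditioning and a sub-Gaussian space of controls. For every square-integrable response, the merged estimator is unbiased and has a standard deviation per run no larger than that of its best constituent, up to an explicit factor and an additive error. Relative to the standard deviation of the response, this error vanishes at a rate independent of the response and of the number of inputs. No such result holds for antithetic variates, or for controls with tails of order $\exp(-t^\alpha)$, $\alpha<2$. The general theorem is an existence result. For Lipschitz controls of normal inputs, a limit of explicit schemes attains error of order $1/n$.

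## 1 INTRODUCTION

Avramidis and Wilson (1993) sought general conditions under which several variance reduction techniques can be combined into a strategy that does as well as each of them. They proved that conditional expectation followed by Latin hypercube sampling (LHS) asymptotically dominates both of its constituents and the method of control variates. In their theorem the controls are separable functions of independent inputs, and the conditioning is on a subset of the inputs, so all three techniques act in the same coordinates. They asked for extensions to unbounded responses and infinitely many inputs, and they observed that antithetic variates fell outside their comparisons.

Without common coordinates, integration is harder. LHS removes the part of the response that is additive in the random numbers (Stein 1987), and this part depends on how the inputs are generated. No method of generation is best for all responses (Wang and Sloan 2011). Conditioning can destroy additivity, and useful controls need not be separable. For a fixed response these difficulties disappear in the limit, since sufficiently fine stratification removes almost all the variance. The value of LHS, however, is that it works at a sample size unrelated to the number of inputs while doing almost no harm to any response (Owen 1997). We ask for an integrated strategy with the same two properties.

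We prove that one exists. Theorem 1 shows that correlation induction can absorb any sub-Gaussian family of controls, with no assumption of independence, symmetry, or smoothness. Theorem 2 merges Latin hypercube designs under arbitrary sampling plans with any conditioning and any sub-Gaussian space of controls. At a fixed tolerance, the number of runs needed to merge the hypercubes is quadratic in their total size. The response may be unbounded, and the inputs may be infinite in number.

The closest earlier results concern balanced sampling. They include the cube method (Deville and Tillé 2004), the Gram–Schmidt walk design (Harshaw et al. 2024), and kernel thinning (Dwivedi and Mackey 2024). Their guarantees depend on the number of controls or on the largest Euclidean length of the control vector. For $q$ uncorrelated controls of unit variance this length is at least $q^{1/2}$, so they guarantee a uniform reduction only when $n$ is at least of order $q$. In our problem $q$ may be infinite. One can also build a design by coupling batch sums with normal vectors, but the bounds of Eldan, Mikulincer, and Zhai (2020) and Fang and Koike (2022) require bounded length or log-concavity. In harmonic analysis, the theorem of Drury (1970) on unions of Sidon sets is a relative of our merging problem, and Pisier (2017) applied Gaussian comparison to Sidon systems. Our main tools are the comparison theorem of van Handel (2025) and the coupling of Hua, Song, and Tudose (2026).

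Section 2 fixes notation and states the results that we quote. Section 3 constructs the design. Section 4 compares it with its constituents and establishes limits on such comparisons. Section 5 treats normal inputs and activity networks, and Section 6 lists the questions that remain.

## 2 NOTATION AND BACKGROUND

The input $V$ is a random element of a Polish space, and all functions are Borel measurable. The response $Y=f(V)$ has mean $\theta$ and finite standard deviation $\sigma_Y$. A *sampling plan* is a function $H$ such that $H(\mathbf U)$ has the distribution of $V$, where $\mathbf U$ consists of $d\le\infty$ independent random numbers, uniform on $(0,1)$.

A *design* for a random element $X$ of a Polish space is a sequence $X_1,X_2,\dots$ whose terms all have the distribution of $X$. They may be dependent. The estimator $n^{-1}\sum_{i\le n}h(X_i)$ of $E[h(X)]$ is unbiased, and its *standard deviation per run* is

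$$\sigma_n(h)\equiv n^{-1/2}\,\mathrm{sd}\Big[\sum_{i=1}^n h(X_i)\Big].$$

For direct simulation, $\sigma_n(h)=\mathrm{sd}[h(X)]$.

We write $|\cdot|$ for Euclidean and Hilbert norms and $\|\cdot\|$ for the operator norm. A random variable $T$ is *$b$-sub-Gaussian* if $E[e^{\lambda T}]\le e^{\lambda^2b^2/2}$ for all real $\lambda$. A random vector $\mathbf T$ is $b$-sub-Gaussian if $a\cdot\mathbf T$ is $b|a|$-sub-Gaussian for every $a$. We use three standard facts:

- (a) A $b$-sub-Gaussian variable has mean zero and variance at most $b^2$.
- (b) Its conditional expectations are $b$-sub-Gaussian, by Jensen's inequality.
- (c) The sum of a $b_1$-sub-Gaussian and a $b_2$-sub-Gaussian variable is $(b_1+b_2)$-sub-Gaussian under any dependence, by Hölder's inequality.

EXAMPLE 1. Let $V$ be standard normal in $\mathbb R^d$, and let $\Phi$ be the standard normal distribution function. Orthogonal matrices $O_1,\dots,O_r$ give $r$ sampling plans

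$$H_j(\mathbf U)=O_j\,[\Phi^{-1}(U_1),\dots,\Phi^{-1}(U_d)]^T.$$

The random-walk, Brownian-bridge, and principal-component constructions of a Brownian path are of this form. A response that is additive under one plan can consist mostly of interactions under another. ■

### 2.1 Conditional Expectation

Given a conditioning variable $X=x(V)$, we may replace $Y$ by $h(X)\equiv E[Y\mid X]$. With independent runs the standard deviation per run is then $\sigma_{\rm CE}\equiv\mathrm{sd}[h(X)]\le\sigma_Y$. With dependent runs, conditioning can hurt. For instance, $Y=U_1+U_2$ is additive, but its conditional expectation given $1_{\{Y>3/2\}}$ is not.

We will also represent a control vector as a conditional expectation of a normal vector. In the next two results, $\mathbf G$ is standard normal in $\mathbb R^q$.

RESULT 1 (van Handel 2025, Theorem 1.1). *There is a universal constant $c_0\ge1$ such that $E[\varphi(\mathbf T)]\le E[\varphi(c_0\mathbf G)]$ for every 1-sub-Gaussian vector $\mathbf T$ in $\mathbb R^q$ and every convex function $\varphi$.*

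RESULT 2 (Hua, Song, and Tudose 2026, Proposition 3.3, with the contraction theorem of Caffarelli 2000). *Suppose $\mathbf T$ takes the values $t_1,\dots,t_N$ with positive probabilities $\pi_1,\dots,\pi_N$, and $E[\varphi(\mathbf T)]\le E[\varphi(\mathbf G/2)]$ for every convex $\varphi$. Then there are 1-Lipschitz maps $F_i:\mathbb R^q\to\mathbb R^q$ such that $E[F_i(\mathbf G)]=t_i$ and the mixture of the distributions of the $F_i(\mathbf G)$ with weights $\pi_i$ is standard normal.*

If $F$ is 1-Lipschitz with Jacobian $\nabla F$, and $\mathbf W$ is a standard Brownian motion, then Itô's formula gives

$$F(\mathbf W_1)-E[F(\mathbf W_1)]=\int_0^1J_u\,d\mathbf W_u,\qquad J_u=E[\nabla F(\mathbf W_1)\mid \mathbf W_u],\qquad\|J_u\|\le1.\tag{1}$$

### 2.2 Correlation Induction

Throughout, $0<\varepsilon\le1$ and $p\equiv1+\varepsilon$. We call a design *$\varepsilon$-safe* if

$$E\Big[\prod_{i=1}^nF_i(X_i)\Big]\le\prod_{i=1}^n\big(E[F_i(X)^p]\big)^{1/p}\tag{2}$$

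for all $n$ and all nonnegative functions $F_1,\dots,F_n$. Taking $F_i=e^{\lambda h}$ shows that every Chernoff bound for direct simulation remains valid with $n/p$ in place of $n$. For bounded, centered $h$, comparing the terms of order $\lambda^2$ gives

$$\sigma_n(h)\le p^{1/2}\,\mathrm{sd}[h(X)].\tag{3}$$

By approximation, (3) holds for every square-integrable $h$.

RESULT 3 (Chen, Dafnis, and Paouris 2015, Theorem 1). *Suppose $\mathbf Z_1,\dots,\mathbf Z_k$ are jointly normal, each is standard normal, and their joint covariance matrix is at most $pI$. Then $E[\prod_jF_j(\mathbf Z_j)]\le\prod_j(E[F_j(\mathbf Z_j)^p])^{1/p}$ for all nonnegative $F_j$.*

**2.2.1. Antithetic Variates.** This technique averages the responses at $H(\mathbf U)$ and $H(\mathbf 1-\mathbf U)$.

**2.2.2. Latin Hypercube Sampling.** In LHS with $s$ runs, each random number visits the $s$ equal subintervals of $(0,1)$ in random order. It is uniform within each subinterval, and different random numbers are treated independently (McKay, Beckman, and Conover 1979). Let $\sigma_{\rm LH}$ be the resulting standard deviation per run. Independent replication of the hypercube does not change it.

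Call a function on $(0,1)$ a *contrast* if it has mean zero and is constant on each subinterval. Let $\mathcal A$ be the closed span in $L^2$ of the contrasts of single random numbers. Let $g$ be the projection of $y\equiv f\circ H$ on $\mathcal A$. For $s\ge3$,

$$\mathrm{sd}(y-g)\le\gamma(s)\,\sigma_{\rm LH},\qquad\gamma(s)\equiv[1-(s-1)^{-2}]^{-1/2}.\tag{4}$$

To see this, consider one random number on two different runs. Conditional expectation from one run to the other fixes constants, multiplies contrasts by $-1/(s-1)$, and annihilates functions with mean zero on every subinterval. Let $w_k$ be the squared norm of the projection of $y$ on the span of the products of $k$ contrasts of distinct random numbers. The covariance between two runs is then $\sum_{k\ge1}[-1/(s-1)]^kw_k$. Hence

$$\sigma_{\rm LH}^2\ge\sigma_Y^2-w_1-(s-1)^{-2}\sum_{k\ge3}w_k\ge[1-(s-1)^{-2}](\sigma_Y^2-w_1),$$

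which is (4).

### 2.3 Control Variates

A *sub-Gaussian family of controls* is a linear map $a\mapsto C_a$ from a separable Hilbert space to functions of $X$, such that $C_a(X)$ is $|a|$-sub-Gaussian. In finite dimension this means that $C_a=a\cdot\mathbf C$ for a 1-sub-Gaussian control vector $\mathbf C(X)$.

A closed subspace $\mathcal C$ of $L^2$ is a *$K$-sub-Gaussian space* if each $C\in\mathcal C$ is $K\,\mathrm{sd}(C)$-sub-Gaussian. We write $\sigma_{\rm CV}\equiv\min_{C\in\mathcal C}\mathrm{sd}(Y-C)$. This is what the method of control variates achieves when the optimal coefficients are known.

The space $\mathcal A$ is $(s/2)^{1/2}$-sub-Gaussian, whatever the value of $d$. Indeed, the squared range of a contrast is at most $2s$ times its variance. The lemma of Hoeffding (1963) gives the claim for one contrast, and independence and Fatou's lemma extend it to $\mathcal A$.

## 3 INTEGRATED STRATEGIES FOR VARIANCE REDUCTION

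We arrange the runs in a two-dimensional array. Along each row, the sum of the controls equals a martingale with conditionally normal increments plus two boundary terms. Down each column, we correlate these increments so that they telescope. Only the boundary of the array remains, and an array of $n$ runs has a boundary of length about $n^{1/2}$.

### 3.1 Conditional Expectation and Control Variates

We first construct one row. The decomposition is of the martingale–coboundary type introduced by Gordin (1969). Completing the integral (1) to a normal vector is a device of Song; see Hua, Song, and Tudose (2026, Lemma 2.3).

Let $L\equiv2c_0$. Let $\mathbf G_0,\mathbf Z_1,\mathbf Z_2,\dots$ be standard normal vectors in $\mathbb R^q$, let $U_1,U_2,\dots$ be random numbers, and suppose all of them are independent.

PROPOSITION 1. *Suppose $\mathbf C(X)$ is a 1-sub-Gaussian vector in $\mathbb R^q$ with finitely many values. There is a function $\Psi$ such that the recursion*

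$$(X_t,A_t)=\Psi(\mathbf G_{t-1},U_t),\qquad \mathbf G_t=\mathbf G_{t-1}-L^{-1}\mathbf C(X_t)+A_t\mathbf Z_t\tag{5}$$

*produces matrices with $\|A_t\|\le1$, standard normal vectors $\mathbf G_t$, and independent copies $X_1,X_2,\dots$ of $X$. In particular,*

$$L^{-1}\sum_{t=1}^m\mathbf C(X_t)=\mathbf G_0-\mathbf G_m+\sum_{t=1}^mA_t\mathbf Z_t.\tag{6}$$

PROOF. By Result 1, Result 2 applies to $\mathbf T=\mathbf C(X)/L$. Let $\mathbf W$ be a Brownian motion independent of $X$, and put $\mathbf G=F_i(\mathbf W_1)$ on the event $\{\mathbf T=t_i\}$. Then $\mathbf G$ is standard normal. Applying (1) conditionally on $X$ gives

$$\mathbf G-\mathbf T=\int_0^1J_u\,d\mathbf W_u,\qquad\|J_u\|\le1.$$

Define

$$A\equiv\Big[\int_0^1(I-J_uJ_u^T)\,du\Big]^{1/2},\qquad \mathbf G'\equiv\mathbf G-\mathbf T+A\mathbf Z,$$

where $\mathbf Z$ is standard normal and independent of $(X,\mathbf W)$. Clearly $\|A\|\le1$. For $a\in\mathbb R^q$,

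$$E[e^{\mathrm i a\cdot\mathbf G'}\mid X,\mathbf W]=e^{-|a|^2/2}\exp\Big\{\mathrm i\int_0^1a^TJ_u\,d\mathbf W_u+\frac12\int_0^1|J_u^Ta|^2\,du\Big\}.$$

Given $X$, the last factor is the terminal value of a bounded martingale that starts at 1. Thus $E[e^{\mathrm ia\cdot\mathbf G'}\mid X]=e^{-|a|^2/2}$. So $\mathbf G'$ is standard normal and independent of $X$.

Choose $\Psi(\mathbf G,U)$ to sample the conditional distribution of $(X,A)$ given $\mathbf G$. By induction, $\mathbf G_{t-1}$ is standard normal and independent of $(U_t,\mathbf Z_t)$. Hence $(X_t,\mathbf G_t)$ has the distribution of $(X,\mathbf G')$.

The sequence $(X_{t+1},X_{t+2},\dots)$ is a function of $\mathbf G_t$ and of inputs that are independent of $(X_t,\mathbf G_t)$. It is therefore independent of $X_t$. Since this holds for every $t$, the $X_t$ are mutually independent. Summing (5) gives (6). ■

### 3.2 Control Variates and Correlation Induction

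Next we couple the rows. By a *row* we now mean a sequence $\zeta=(\omega,\mathbf Z_1,\mathbf Z_2,\dots)$ of independent random elements in which the $\mathbf Z_t$ are standard normal vectors. We are given matrices

$$A_t=A_t(\omega,\mathbf Z_1,\dots,\mathbf Z_{t-1}),\qquad\|A_t\|\le1,$$

with $q$ rows each. They need not be square. In Proposition 1, $\omega=(\mathbf G_0,U_1,U_2,\dots)$.

Our coupling keeps a running sum exactly normal, as do the walks of Liu, Sah, and Sawhney (2022) and Chewi et al. (2022). Its covariance bound parallels that of Harshaw et al. (2024).

PROPOSITION 2. *There are copies $\zeta_j=(\omega_j,\mathbf Z_{j1},\mathbf Z_{j2},\dots)$ of $\zeta$, $j\ge1$, with corresponding matrices $A_{jt}$, that have the following properties.*

*(a) For nonnegative functions $F_1,\dots,F_k$ of finitely many terms of a row,*

$$E\Big[\prod_{j=1}^kF_j(\zeta_j)\Big]\le\prod_{j=1}^k\big(E[F_j(\zeta)^p]\big)^{1/p}.$$

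*(b) For all nonnegative integers $k_1,\dots,k_m$, the vector $\sum_{t=1}^m\sum_{j=1}^{k_t}A_{jt}\mathbf Z_{jt}$ is $(pm/\varepsilon)^{1/2}$-sub-Gaussian.*

PROOF. Let $c\equiv(\varepsilon/p)^{1/2}$, so that $1-c^2=1/p$.

*One column.* Let $A_1,A_2,\dots$ be fixed matrices of norm at most 1. From independent standard normal vectors $\mathbf B_0,\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$, define

$$\mathbf Z_j=S_j\boldsymbol\xi_j-cA_j^T\mathbf B_{j-1},\qquad\mathbf B_j=\mathbf B_{j-1}+2cA_j\mathbf Z_j,\tag{7}$$

where $S_j\equiv(I-c^2A_j^TA_j)^{1/2}$. All these vectors are centered and jointly normal.

If $\mathbf B_{j-1}$ is standard normal, then so is $\mathbf Z_j$, and $E[\mathbf B_{j-1}\mathbf Z_j^T]=-cA_j$. Therefore

$$\mathrm{Cov}(\mathbf B_j)=I-4c^2A_jA_j^T+4c^2A_jA_j^T=I.$$

By induction, every $\mathbf Z_j$ and every $\mathbf B_j$ is standard normal. Since $\sum_{j\le k}A_j\mathbf Z_j=(\mathbf B_k-\mathbf B_0)/(2c)$, this sum is $(1/c)$-sub-Gaussian.

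Let $R$ be the covariance matrix of the stacked vector $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_k)$. By (7),

$$\mathbf Z_j+2c^2\sum_{l<j}A_j^TA_l\mathbf Z_l=S_j\boldsymbol\xi_j-cA_j^T\mathbf B_0.$$

Write the stacked left side as $\Lambda\mathbf Z$, where $\Lambda$ is block lower triangular with identity diagonal blocks. The covariance matrix $P$ of the right side has diagonal blocks $I$ and off-diagonal blocks $c^2A_j^TA_l$. Hence $\Lambda=P+D$ with $D^T=-D$. Also $P\succeq\mathrm{diag}(S_j^2)\succeq I/p$. From $\Lambda R\Lambda^T=P$ we obtain

$$R^{-1}=\Lambda^TP^{-1}\Lambda=P+D^TP^{-1}D\succeq I/p.$$

Thus $R\preceq pI$, and Result 3 applies.

*The array.* Sample $\omega_1,\omega_2,\dots$ independently. Let $\mathcal F_t$ be the $\sigma$-field generated by all the $\omega_j$ and all the $\mathbf Z_{ju}$ with $u<t$. The matrices $A_{1t},A_{2t},\dots$ are $\mathcal F_t$-measurable. Generate $\mathbf Z_{1t},\mathbf Z_{2t},\dots$ from them by (7), using fresh auxiliary vectors for each $t$.

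Each $\mathbf Z_{jt}$ is standard normal given $\mathcal F_t$, so each $\zeta_j$ has the distribution of $\zeta$. The sum over column $t$ is $(1/c)$-sub-Gaussian given $\mathcal F_t$. Successive conditioning proves (b).

For (a), suppose the $F_j$ involve only $\omega$ and the first $m$ normal vectors. Define

$$F_j^{(t)}(\zeta)\equiv\big(E[F_j(\zeta)^p\mid\omega,\mathbf Z_1,\dots,\mathbf Z_t]\big)^{1/p},\qquad0\le t\le m.$$

Result 3, applied conditionally, gives

$$E\Big[\prod_jF_j^{(t)}(\zeta_j)\,\Big|\,\mathcal F_t\Big]\le\prod_jF_j^{(t-1)}(\zeta_j).$$

Iterating from $t=m$ to $t=1$ bounds the left side of (a) by $E[\prod_jF_j^{(0)}(\zeta_j)]$. These factors depend only on the independent $\omega_j$. Jensen's inequality completes the proof. ■

### 3.3 The Three Techniques Together

To remove the finiteness assumptions in Proposition 1, we need to pass to limits.

LEMMA 1. *Every sequence of $\varepsilon$-safe designs $(X_i^{(l)})_{i\ge1}$ for $X$ has a subsequence that converges in distribution to an $\varepsilon$-safe design $(X_i)_{i\ge1}$. If $\sum_{i\le n}h(X_i^{(l)})$ differs from a $b$-sub-Gaussian variable by a term that tends to zero in probability, then $\sum_{i\le n}h(X_i)$ is $b$-sub-Gaussian.*

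PROOF. The marginals are fixed, so the designs are tight and any limit is a design. A Borel function of $X$ can be approximated in probability by continuous functions, and the quality of the approximation is the same under every design. Hence $(h_i(X_i^{(l)}))_{i\le n}$ converges in distribution along the subsequence for arbitrary Borel $h_i$. Inequality (2) and the bound on the moment generating function now pass to the limit by Fatou's lemma. ■

Let $\kappa\equiv12c_0$, a universal constant.

**THEOREM 1.** *Let $\{C_a\}$ be a sub-Gaussian family of controls, and let $0<\varepsilon\le1$. There is an $\varepsilon$-safe design for $X$ such that, for all $n$ and all $a$,*

$$\sum_{i=1}^nC_a(X_i)\quad\text{is}\quad\kappa\,(n/\varepsilon)^{1/4}|a|\text{-sub-Gaussian}.\tag{8}$$

*Consequently, for all $n$ and every square-integrable $h$,*

$$\sigma_n(h)\le\inf_a\Big\{(1+\varepsilon)^{1/2}\,\mathrm{sd}[h(X)-C_a(X)]+\kappa\,(\varepsilon n)^{-1/4}|a|\Big\}.\tag{9}$$

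PROOF. Suppose first that $C_a=a\cdot\mathbf C$, with $\mathbf C$ as in Proposition 1. Apply Proposition 2 to the row (5). This gives an array of runs $X_{jt}$ and normal vectors $\mathbf G_{jt}$. The runs within a row are independent, so Proposition 2(a) yields (2) for every finite set of cells.

List the cells $(j,t)$, $j,t\ge1$, in increasing order of $\max\{j,t/\varepsilon\}$, breaking ties lexicographically. The runs in this order form an $\varepsilon$-safe design.

If $n<1/\varepsilon$, then (2) shows that $\sum_{i\le n}\mathbf C(X_i)$ is $(pn)^{1/2}$-sub-Gaussian. Since $pn\le2(n/\varepsilon)^{1/2}$, (8) holds.

Now let $n\ge1/\varepsilon$, and let $\lambda$ be the value of $\max\{j,t/\varepsilon\}$ at the $n$th cell. We claim that $\lambda\le2(n/\varepsilon)^{1/2}$. This is clear if $\varepsilon\lambda<2$. Otherwise, at least $(\lambda/2)(\varepsilon\lambda/2)$ cells satisfy $j<\lambda$ and $t<\varepsilon\lambda$. They all precede the $n$th cell, which proves the claim.

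The first $n$ cells meet every row and every column in an initial segment. Say that they occupy $k$ rows of lengths $m_j$ and $m$ columns of heights $k_t$. Then $k\le\lambda$ and $m\le\varepsilon\lambda$. By (6),

$$L^{-1}\sum_{i=1}^n\mathbf C(X_i)=\sum_{j=1}^k(\mathbf G_{j0}-\mathbf G_{jm_j})+\sum_{t=1}^m\sum_{j=1}^{k_t}A_{jt}\mathbf Z_{jt}.$$

Each term of the first sum is a 2-sub-Gaussian function of one row. By Proposition 2(a), that sum is $2(pk)^{1/2}$-sub-Gaussian. By Proposition 2(b), the double sum is $(pm/\varepsilon)^{1/2}$-sub-Gaussian. The two constants add up to at most

$$3(p\lambda)^{1/2}\le6(n/\varepsilon)^{1/4}.$$

Since $6L=\kappa$, this proves (8) in the finite case.

For a general family, let $\Pi_l$ be orthogonal projections of finite rank that increase to the identity. Let $\mathcal B_l$ be increasing finite $\sigma$-fields that generate $\sigma(X)$. The families $C_a^{(l)}\equiv E[C_{\Pi_la}\mid\mathcal B_l]$ are of the kind just treated, and $C_a^{(l)}\to C_a$ in $L^2$ for every $a$. Lemma 1 gives one $\varepsilon$-safe design that satisfies (8) for all $n$ and $a$.

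Finally, write $h=(h-C_a)+C_a$. Applying (3) to the first term and (8) to the second gives (9). ■

The design does not depend on $h$ or on $n$, and no control coefficient is estimated. For a 1-sub-Gaussian vector $\mathbf C(X)$ in $\mathbb R^q$, (8) and Result 1 also give

$$E\Big[N\Big(n^{-1}\sum_{i=1}^n\mathbf C(X_i)\Big)\Big]\le c_0\kappa\,\varepsilon^{-1/4}n^{-3/4}\,E[N(\mathbf G)]$$

simultaneously for every norm $N$ on $\mathbb R^q$.

## 4 SOME UNIFORM COMPARISONS

Suppose we are given the following techniques for the same input $V$:

- (a) a conditioning variable $X=x(V)$ with values in a Polish space, possibly $X=V$;
- (b) sampling plans $H_1,\dots,H_r$, where plan $j$ is used for LHS with $s_j\ge3$ runs and has standard deviation per run $\sigma_{{\rm LH},j}$; and
- (c) a $K$-sub-Gaussian space $\mathcal C$ of functions of $V$, with $K=0$ if there are no controls.

No relation among these techniques is assumed. Put $S\equiv K^2+\frac12\sum_js_j$.

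**THEOREM 2.** *For every $\varepsilon\in(0,1]$ there is an $\varepsilon$-safe design for $X$ with the following property. For every $n$ and every square-integrable response $Y=f(V)$, the unbiased estimator based on $h(X)=E[Y\mid X]$ satisfies*

$$\sigma_n(h)\le(1+\varepsilon)^{1/2}\min\Big\{\sigma_{\rm CE},\ \sigma_{\rm CV},\ \min_j\gamma(s_j)\,\sigma_{{\rm LH},j}\Big\}+\frac{\kappa\,S^{1/2}}{(\varepsilon n)^{1/4}}\,\sigma_Y.\tag{10}$$

PROOF. For $j\ge1$, let $\mathcal A_j$ be the space of §2.2.2 for plan $j$, and let $K_j^2=s_j/2$. For $g\in\mathcal A_j$, let $D_jg$ be the conditional expectation of $g(\mathbf U)$ given $x(H_j(\mathbf U))$, regarded as a function of $X$. Let $\mathcal A_0=\mathcal C$, $K_0=K$, and $D_0g=E[g(V)\mid X]$. We omit the index 0 if $K=0$.

For $a=(g_0,\dots,g_r)$ with $g_j\in\mathcal A_j$, define

$$C_a\equiv\sum_jD_jg_j,\qquad|a|^2\equiv S\sum_j\mathrm{Var}(g_j).$$

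Each $D_jg_j$ is $K_j\,\mathrm{sd}(g_j)$-sub-Gaussian. The exponents $S/K_j^2$ have reciprocals that sum to 1, so Hölder's inequality gives

$$E[e^{C_a}]\le\prod_j\exp\{S\,\mathrm{Var}(g_j)/2\}=e^{|a|^2/2}.$$

Thus $\{C_a\}$ is a sub-Gaussian family. Theorem 1 provides a design such that, for all $g_0,\dots,g_r$,

$$\sigma_n(h)\le p^{1/2}\,\mathrm{sd}\Big[h-\sum_jD_jg_j\Big]+\frac{\kappa\,S^{1/2}}{(\varepsilon n)^{1/4}}\Big[\sum_j\mathrm{Var}(g_j)\Big]^{1/2}.\tag{11}$$

Taking all $g_j=0$ gives the comparison with $\sigma_{\rm CE}$.

For the comparison with plan $j$, let $g_j$ be the projection of $y_j=f\circ H_j$ on $\mathcal A_j$, and set the other components to zero. Then $\mathrm{Var}(g_j)\le\sigma_Y^2$. Moreover $h-D_jg_j$ is a conditional expectation of $y_j-g_j$, so by (4) its standard deviation is at most $\gamma(s_j)\sigma_{{\rm LH},j}$.

The comparison with $\sigma_{\rm CV}$ follows in the same way from the projection of $Y$ on $\mathcal C$. ■

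The last term of (10) is at most $\delta\sigma_Y$ as soon as $n\ge\kappa^4S^2/(\varepsilon\delta^4)$. This threshold involves neither the number of inputs nor any regularity of the plans, the conditioning, or the response. The factor $\gamma(s)$ is at most $2/\sqrt3$ and equals $1+O(s^{-2})$.

Applying (10) to the response $h(X)$ compares the same design with conditional expectation followed by LHS under any of the plans. Inequality (11) says more than (10), since the design also removes sums of effects that belong to different techniques.

The next result shows that the main hypotheses cannot simply be dropped. Its lower bounds hold for all designs, safe or not.

PROPOSITION 3. *Fix $n\ge1$.*

*(a) For every $r\ge3$ there are an input $V$ and $r$ sampling plans with the following property. Every design for $V$ has $\sigma_n^2(f)\ge1-2/r$ for some response of variance 1 that antithetic variates estimate without error under one of the plans.*

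*(b) If $r+1\ge2$ is a power of 2, the same holds for LHS with four runs in place of antithetic variates, with the lower bound $1-n/r$.*

*(c) For $0<\alpha<2$ there is a constant $K_\alpha$, independent of $n$, with the following property. For every $\delta\in(0,1)$ there are an input $V$ and a linear space of centered controls whose members of variance 1 satisfy $E[\exp(|C|^\alpha)]\le K_\alpha$, while every design has $\sigma_n^2(C)\ge1-\delta$ for one of those members.*

PROOF. Given a design, let $\nu(v)$ count the occurrences of $v$ among $V_1,\dots,V_n$.

(a) Consider words of length at most $n+2$ in $r$ letters, with no two adjacent letters equal. Let $\tau_j$ delete an initial letter $j$ if there is one. Otherwise let it prefix that letter if the length permits, and let it fix the word if not. The $\tau_j$ are involutions and generate a finite group, on which we take $V$ to be uniform.

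A nonempty product of at most $n+2$ generators, with no two adjacent factors equal, moves the empty word. So the graph with edges $\{v,\tau_jv\}$ is $r$-regular and has no cycle of length at most $n$. A set of $b\le n$ vertices therefore spans a forest, and at least $(r-2)b$ edges leave it. Applying this to the sets $\{\nu\ge l\}$, $l\ge1$, gives

$$\sum_{\text{edges }\{v,w\}}[\nu(v)-\nu(w)]^2\ge\sum_{\text{edges }\{v,w\}}|\nu(v)-\nu(w)|\ge(r-2)n.\tag{12}$$

For plan $j$, list the group as $v_1,\dots,v_M$ with $v_{M+1-i}=\tau_jv_i$, and let $H_j(u)=v_{\lceil Mu\rceil}$. Antithetic variates are exact under this plan whenever $f(\tau_jv)=-f(v)$ for all $v$.

Choose $j$ uniformly, and then choose such a function $f$ with values $\pm1$ uniformly. The average of $[\sum_if(V_i)]^2$ over these choices is $1/r$ times the left side of (12). Taking expectations shows that some $f$ has $\sigma_n^2(f)\ge(r-2)/r$.

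(b) Let $V$ be uniform on $\{1,\dots,r+1\}$. Let $1,f_1,\dots,f_r$ be the rows of a Hadamard matrix whose first row is constant. For plan $j$, list first the values with $f_j=1$, and define $H_j$ from the list as in (a). LHS with four runs is then exact for $f_j$. By orthogonality,

$$\sum_{j=1}^r\Big[\sum_{i=1}^nf_j(V_i)\Big]^2=(r+1)\sum_v\nu(v)^2-n^2\ge(r-n)n.$$

Hence some $j$ has $\sigma_n^2(f_j)\ge1-n/r$.

(c) Fix $\beta\in(\alpha/2,1)$. Draw $M=\lceil\exp(q^\beta)\rceil$ points $v_1,\dots,v_M$ independently and uniformly from $\{-1,1\}^q$. Let $V$ be uniform on these points, with mean $\bar v$. Put $\varphi(t)=\exp\{(|t|+1)^\alpha\}$. With probability tending to 1 as $q\to\infty$:

- (i) $|v_i\cdot v_l|\le\delta q/(2n)$ for all $i\ne l$;
- (ii) $|\bar v|\le1/2$ and $\mathrm{Cov}(V)\succeq I/4$; and
- (iii) $M^{-1}\sum_i\varphi(a\cdot v_i)\le K_\alpha$ for all $|a|\le2$.

Statement (i) follows from Hoeffding's inequality and a union bound, since $\beta<1$. Statement (ii) follows from Chebyshev's inequality, since $q^2/M\to0$.

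For (iii), the expectation of $\varphi(a\cdot v_1)$ is bounded in terms of $\alpha$ alone, because $a\cdot v_1$ is 2-sub-Gaussian. On $[-2q^{1/2},2q^{1/2}]$ the function $\varphi$ has Lipschitz constant $\exp\{O(q^{\alpha/2})\}$. By symmetrization and contraction (Ledoux and Talagrand 1991), the expected supremum of the deviation in (iii) from its mean is at most $\exp\{O(q^{\alpha/2})\}(q/M)^{1/2}$. This tends to zero.

Fix points satisfying (i)–(iii), and take the controls $a\cdot(V-\bar v)$. A control of variance 1 has $|a|\le2$ by (ii), so (ii) and (iii) give the required tail bound. By (i) and (ii), any $n$ runs satisfy

$$\Big|\sum_{i=1}^n(V_i-\bar v)\Big|\ge[nq(1-\delta/2)]^{1/2}-n/2\ge[nq(1-\delta)]^{1/2}$$

when $q$ is large. Thus some coordinate of $V-\bar v$ has $\sigma_n^2\ge1-\delta$. Its variance is at most 1, so normalizing it completes the proof. ■

Part (a) gives a precise sense in which antithetic variates resist integration. No sample size suffices to merge three arbitrary antithetic schemes. Part (b) shows that the number of runs in Theorem 2 must grow at least linearly in $r$. Part (c) shows that the tail exponent 2 in Theorem 1 is sharp.

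## 5 AN APPLICATION

### 5.1 Normal Inputs

For Lipschitz controls of normal inputs, (1) already supplies the martingale. Proposition 1 is not needed, and each row can be a single run.

PROPOSITION 4. *Let $V$ be standard normal in $\mathbb R^d$, and let $\mathbf C:\mathbb R^d\to\mathbb R^q$ be 1-Lipschitz with $E[\mathbf C(V)]=0$. There is an $\varepsilon$-safe design for which $\sum_{i\le n}\mathbf C(V_i)$ is $(p/\varepsilon)^{1/2}$-sub-Gaussian for every $n$.*

PROOF. Write $V=\mathbf W_1$, and apply (1) to $\mathbf C$. For $t=1,\dots,m$, put

$$\mathbf Z_t=m^{1/2}(\mathbf W_{t/m}-\mathbf W_{(t-1)/m}),\qquad A_t=J_{(t-1)/m}.$$

Couple the rows by Proposition 2, and let $V_j=m^{-1/2}\sum_t\mathbf Z_{jt}$. This design is $\varepsilon$-safe. The vector $m^{-1/2}\sum_t\sum_{j\le n}A_{jt}\mathbf Z_{jt}$ is $(p/\varepsilon)^{1/2}$-sub-Gaussian.

The bounded martingale $J_u$ is continuous in $L^2$. Hence $m^{-1/2}\sum_tA_t\mathbf Z_t-\mathbf C(V)\to0$ in $L^2$ as $m\to\infty$. Lemma 1 completes the proof. ■

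For finite $m$, this scheme is the explicit recursion (7). It is exactly unbiased and $\varepsilon$-safe for every $m$.

EXAMPLE 1 (CONTINUED). Let $o_1,\dots,o_{rd}$ be the columns of $O_1,\dots,O_r$, and fix knots $b_1,\dots,b_s$. The functions $(o_\ell\cdot V-b_i)^+$ form a map with Lipschitz constant at most $(rs)^{1/2}$. After centering and scaling, Proposition 4 and (3) give

$$\sigma_n(f)\le p^{1/2}\,\mathrm{sd}\Big[Y-\sum_{\ell,i}a_{\ell i}(o_\ell\cdot V-b_i)^+\Big]+\Big(\frac{prs}{\varepsilon n}\Big)^{1/2}|a|$$

for all coefficients $a$. Piecewise linear main effects in all $r$ coordinate systems are thus reduced together, at a rate that does not involve $d$. The rows of $J_u$ have the closed form

$$(rs)^{-1/2}\,\Phi\Big(\frac{o_\ell\cdot\mathbf W_u-b_i}{(1-u)^{1/2}}\Big)\,o_\ell^T.\qquad■$$

### 5.2 Stochastic Activity Networks

Consider a network with independent, continuously distributed activity durations. Select any number of paths such that no activity lies on more than $r$ of them. Let $I_\ell$ record which of $s$ equiprobable classes contains the duration of path $\ell$. Take as controls the sums $\sum_\ell\phi_\ell(I_\ell)$ with centered terms. In general these are not separable in the activity durations.

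Since each input enters at most $r$ factors, the generalized Hölder inequality of Finner (1992) gives the first inequality below. The second follows as in §2.3:

$$E\Big[\prod_\ell e^{\phi_\ell(I_\ell)}\Big]\le\prod_\ell\big(E[e^{r\phi_\ell(I_\ell)}]\big)^{1/r}\le\exp\Big\{\frac{rs}4\sum_\ell\mathrm{Var}[\phi_\ell(I_\ell)]\Big\}.$$

Let $X$ be any conditioning variable, such as the durations outside a uniformly directed cutset. Apply Theorem 1 to the conditional expectations of these controls. We obtain one design such that, for every square-integrable response and all $\phi_\ell$,

$$\sigma_n(h)\le p^{1/2}\,\mathrm{sd}\Big(E\Big[Y-\sum_\ell\phi_\ell(I_\ell)\,\Big|\,X\Big]\Big)+\frac{\kappa\,(rs/2)^{1/2}}{(\varepsilon n)^{1/4}}\Big(\sum_\ell\mathrm{Var}[\phi_\ell(I_\ell)]\Big)^{1/2}.$$

The number of paths may far exceed $n$, in which case the usual regression estimator is not defined. The same design serves for the distribution function of the completion time at every cutoff value.

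## 6 CONCLUSIONS AND RECOMMENDATIONS

Conditional expectation, Latin hypercube sampling, and control variates need not share a coordinate system in order to be integrated. A sub-Gaussian bound on the controls is enough. That bound survives conditioning, and it survives the addition of finitely many techniques. It holds for the effects removed by LHS in any dimension, whereas antithetic variates admit no corresponding theorem.

The general construction rests on the maps of Result 2 and on a passage to the limit. We have not shown that it can be sampled efficiently, and we have not evaluated the constant $\kappa$. Computational work should therefore begin with the scheme of §5.1.

We do not know whether the factor $n^{1/4}$ in (8) can be replaced by a constant, as it can in Proposition 4. Such an improvement would also close the gap between the quadratic dependence on $r$ in Theorem 2 and the linear lower bound of Proposition 3(b). Finally, our results concern replicated experiments and do not cover variance reduction within a single steady-state run.

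## REFERENCES

- Avramidis, A. N., and J. R. Wilson. 1993. Integrated variance reduction strategies. In *Proceedings of the 1993 Winter Simulation Conference*.
- Caffarelli, L. A. 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics* 214:547–563.
- Chen, W.-K., N. Dafnis, and G. Paouris. 2015. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280:643–689.
- Chewi, S., P. Gerber, P. Rigollet, and P. Turner. 2022. Gaussian discrepancy: A probabilistic relaxation of vector balancing. *Discrete Applied Mathematics* 322:123–141.
- Deville, J.-C., and Y. Tillé. 2004. Efficient balanced sampling: The cube method. *Biometrika* 91:893–912.
- Drury, S. W. 1970. Sur les ensembles de Sidon. *Comptes Rendus de l'Académie des Sciences de Paris, Série A* 271:162–163.
- Dwivedi, R., and L. Mackey. 2024. Kernel thinning. *Journal of Machine Learning Research* 25.
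- Eldan, R., D. Mikulincer, and A. Zhai. 2020. The CLT in high dimensions: Quantitative bounds via martingale embedding. *Annals of Probability* 48:2494–2524.
- Fang, X., and Y. Koike. 2022. Sharp high-dimensional central limit theorems for log-concave distributions. arXiv:2207.14536.
- Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20:1893–1901.
- Gordin, M. I. 1969. The central limit theorem for stationary processes. *Soviet Mathematics Doklady* 10:1174–1176.
- Harshaw, C., F. Sävje, D. A. Spielman, and P. Zhang. 2024. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119:2934–2946.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.
- Hua, D., A. Song, and S. Tudose. 2026. On Talagrand's convexity conjecture. arXiv:2605.10908.
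- Ledoux, M., and M. Talagrand. 1991. *Probability in Banach spaces*. Berlin: Springer.
- Liu, Y. P., A. Sah, and M. Sawhney. 2022. A Gaussian fixed point random walk. In *13th Innovations in Theoretical Computer Science Conference*.
- McKay, M. D., R. J. Beckman, and W. J. Conover. 1979. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics* 21:239–245.
- Owen, A. B. 1997. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis* 34:1884–1910.
- Pisier, G. 2017. On uniformly bounded orthonormal Sidon systems. *Mathematical Research Letters* 24:893–932.
- Stein, M. 1987. Large sample properties of simulations using Latin hypercube sampling. *Technometrics* 29:143–151.
- van Handel, R. 2025. On the subgaussian comparison theorem. arXiv:2512.18588.
- Wang, X., and I. H. Sloan. 2011. Quasi-Monte Carlo methods in financial engineering: An equivalence principle and dimension reduction. *Operations Research* 59:80–95.
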